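# The optimal superlinear rate for monotone inclusions in $\mathbb R^N$ with almost every right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be an arbitrary maximal monotone operator on $\mathbb R^N$, accessed through its resolvent with a fixed stepsize. We define a randomized algorithm for the inclusion $b\in T(x)$. For almost every $b$ in the range of $T$, its error after $k$ resolvent evaluations is almost surely at most $k^{-(1/2-o(1))k}$. No smoothness, semismoothness or error bound is assumed. The exponent $1/2$ is optimal among all methods with bounded stepsizes, even for $N=1$. If $b$ is uniform in a ball, and solutions exist and are bounded for right-hand sides in the doubled ball, then every exponent below $1/2$ is attained with high probability after polynomially many evaluations. Resolvents may be computed inexactly, by means of the $\varepsilon$-enlargement of $T$.

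**Keywords:** maximal monotone operators, enlargements, superlinear convergence, oracle complexity, smoothed analysis, square functions.

**AMS Subject Classification:** Primary: 65K15; Secondary: 47H05, 90C60, 42B25.

## 1 Introduction and motivation

Given a maximal monotone operator $T\colon\mathbb R^N\to\mathcal P(\mathbb R^N)$ and a vector $b$, consider the problem

$$\text{Find } x \text{ such that } b\in T(x). \tag{1}$$

By Minty's theorem [Min62], the resolvent $(I+T)^{-1}$ is single-valued and defined everywhere. Set

$$Y:=I-(I+T)^{-1},\qquad F(x):=Y(x+b)-b. \tag{2}$$

Then (1) is equivalent to $F(x)=0$, and $x\mapsto x-F(x)$ is the proximal point iteration. Any other fixed stepsize reduces to this one by rescaling.

Inexact resolvents are naturally described with the following notion from [BIS97].

**Definition 1.1** *For $\varepsilon\ge0$, the $\varepsilon$-enlargement of $T$ is*

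$$T^\varepsilon(x):=\{u:\ \langle v-u,y-x\rangle\ge-\varepsilon\ \text{ whenever } v\in T(y)\}.\qquad\square$$

Burachik, Sagastizábal and Svaiter [BSS99] proved a transportation formula for $T^\varepsilon$. They used the enlargement to obtain a convergent method for operators with full domain, with no regularity hypothesis. We ask how fast a method can be at this level of generality.

Superlinear convergence has usually been obtained in one of two ways. One can let the stepsizes tend to infinity [Roc76], but the subproblems then approach the original problem. Or one can apply a Newton-like method to $F$, as in [QS93], [BGLS95], [BQ99], [BQ00] and [TP19], and assume some regularity at the solution. We keep the stepsize fixed and assume nothing about $T$. Instead, we discard a set of right-hand sides of Lebesgue measure zero. Write $x_b$ for the solution of (1), and $x^k$ for the iterate available after $k$ resolvent evaluations.

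First, we give a randomized algorithm such that, for every $T$ and almost every $b$ in its range, almost surely

$$\|x^k-x_b\|\le k^{-(1/2-o(1))k}. \tag{3}$$

Thus accuracy $\alpha$ is reached after at most

$$(2+o(1))\,\frac{\ln(1/\alpha)}{\ln\ln(1/\alpha)} \tag{4}$$

evaluations (Theorem 3.4). The leading constant depends neither on the dimension nor on the conditioning.

Second, we bound the length of the initial phase. Suppose that $b$ is uniform in a ball of radius $\sigma$. Suppose also that, for right-hand sides in the doubled ball, solutions exist and lie within distance $R\ge\sigma$ of the starting point. For fixed $\gamma\in(0,1)$, suitable parameters give accuracy $\sigma e^{-L}$, for all $L\ge3$ and with probability $1-\delta$, within

$$(2+\gamma)\,L/\ln L+\operatorname{poly}(N,R/\sigma,1/\delta)$$

evaluations (Theorem 3.5). The polynomial depends on $\gamma$ but not on $T$.

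Third, we show that the constant 2 cannot be lowered. For every method with bounded stepsizes there is an operator on which the inequality opposite to (3) holds for almost every $b$ (Theorem 3.7). This operator is the gradient of a strongly convex function, and it is Lipschitz continuous. Function values and exact Jacobians do not help the method.

The source of the exponent can be explained briefly. For almost every $b$, the map $F$ has an invertible derivative at $x_b$. This is the fact behind Mignot's theorem [Mig76]. It allows a finite-difference Newton method to converge superlinearly, but it gives no rate, because difference quotients may approach the derivative arbitrarily slowly. We therefore compare $F$ at each dyadic scale with a linear map fitted to *that scale*. For almost every $b$, the resulting relative errors are square-summable. Among $k$ scales, most errors are then of order at most $k^{-1/2}$, and this is roughly the factor gained by one Newton-like step.

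Section 2 treats inexact resolvents, proves the square-summability with exponential tails, and derives the properties of a typical solution. In § 3 we state the algorithm, analyze it, and prove the lower bound. Some remarks in § 4 close the paper.

## 2 Properties of the resolvent

We use the following notation.

– $D(T)$, $R(T)$ and $G(T)$ are the domain, range and graph of $T$.

– $\|\cdot\|$ is the Euclidean or the operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

– $B(x,r)$ is a closed ball, $|A|$ is the Lebesgue measure of $A$, and $\operatorname{avg}_A$ is the mean over $A$.

– $e_1,\dots,e_N$ is the canonical basis, and $e_0:=0$.

– A number $\rho_0>0$ is fixed, and $\rho_j:=2^{-j}\rho_0$.

– $C$ is an absolute constant, which may change from line to line. □

The map $Y$ is firmly nonexpansive:

$$\langle Y(y)-Y(y'),y-y'\rangle\ge\|Y(y)-Y(y')\|^2. \tag{5}$$

The same holds for $F$. In particular, both maps are monotone and 1-Lipschitz. Moreover, $Y(x+v)=v$ exactly when $(x,v)\in G(T)$. Conversely, every firmly nonexpansive map on $\mathbb R^N$ comes from a maximal monotone operator in this way [BC17].

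### 2.1 Evaluating the resolvent through $T^\varepsilon$

An *evaluation of $F$ at $z$ with tolerance $\eta$* is a vector $\tilde F(z)$ with $\|\tilde F(z)-F(z)\|\le\eta$. The error may depend on $z$ and on the past of the algorithm, but not on its future random choices.

Part (i) below is the error bound of [SS00]. Part (ii) is an aggregation argument of the kind used in bundle methods.

**Proposition 2.1** *Fix $y\in\mathbb R^N$. For $\hat v\in T^{\hat\varepsilon}(\hat x)$, put $\varphi:=\|\hat x+\hat v-y\|^2+2\hat\varepsilon$.*

*(i) We have $\|\hat v-Y(y)\|^2\le\varphi$.*

*(ii) Suppose that $D(T)=\mathbb R^N$, and that an oracle returns one element of $T(x)$ for each $x$. For any $\eta>0$, a triplet with $\varphi\le\eta^2$ can be found in finitely many calls.*

**Proof.** Let $v':=Y(y)$ and $x':=y-v'$, so that $v'\in T(x')$. Expand $\|(\hat x-x')+(\hat v-v')\|^2$ and use $\langle\hat x-x',\hat v-v'\rangle\ge-\hat\varepsilon$. This gives (i).

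For (ii), start from any point of $G(T)$, with $\hat\varepsilon=0$. Given the current triplet, call the oracle at $x:=y-\hat v$ to get $v\in T(x)$. For $t\in[0,1]$ let

$$x_t:=\hat x+t(x-\hat x),\quad v_t:=\hat v+t(v-\hat v),\quad \varepsilon_t:=(1-t)\hat\varepsilon+t(1-t)\langle x-\hat x,v-\hat v\rangle.$$

The transportation formula [BSS99, Theorem 2.3] states that $\varepsilon_t\ge0$ and $v_t\in T^{\varepsilon_t}(x_t)$. Since $x_t+v_t-y=(1-t)(\hat x-x)+t(v-\hat v)$, the value of the new triplet is

$$\varphi_t=(1-t)^2\|\hat x-x\|^2+2(1-t)\hat\varepsilon+t^2\|v-\hat v\|^2\le(1-t)\varphi+t^2\|v-\hat v\|^2.$$

Choose $t$ minimizing $\varphi_t$, and repeat. The values $\varphi$ do not increase, so $\hat v$ and $x$ remain bounded by (i). An operator with full domain is bounded on bounded sets, so $v$ remains bounded too. As long as $\varphi>\eta^2$, each call therefore lowers $\varphi$ by at least a fixed positive amount. □

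Taking $y=z+b$, we obtain the evaluation $\tilde F(z)=\hat v-b$.

### 2.2 A square function estimate

For $j\ge0$, let $A_j(y)$ be the finite-difference Jacobian of $Y$ at scale $\rho_j$, and let $E_j$ be the corresponding remainder:

$$A_j(y)e_l:=\frac{Y(y+\rho_je_l)-Y(y)}{\rho_j},\qquad E_j(y,h):=\frac{Y(y+\rho_jh)-Y(y)}{\rho_j}-A_j(y)h.$$

Define

$$\Omega_h(y):=\sum_{j\ge0}\|E_j(y,h)\|^2.$$

Square-summability of errors of affine approximation is a classical theme; see [Dor85], and [HN19] for bounds polynomial in the dimension. We need a version with exponential tails. Its proof combines Plancherel's theorem with the argument of John and Nirenberg [JN61].

**Lemma 2.2** *There is an absolute constant $C_0$ with the following property. For every $h\in[-3,3]^N$ and every axis-parallel cube $Q$ of side at least $\rho_0$,*

$$\operatorname{avg}_Q\exp\big(\Omega_h/(C_0N^5)\big)\le2.$$

**Proof.** Because $Y$ is 1-Lipschitz, we have $\|E_j(y,h)\|\le6N$, and $E_j(\cdot,h)$ is Lipschitz with constant $8N/\rho_j$.

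Suppose for a moment that $Y$ is replaced by a compactly supported Lipschitz map $\bar Y$. Then $E_j(\cdot,h)$ is obtained from $\bar Y$ by the Fourier multiplier

$$\mu_j(\xi)=\rho_j^{-1}\Big[e^{i\rho_j\langle\xi,h\rangle}-1-\sum_{l=1}^Nh_l\big(e^{i\rho_j\xi_l}-1\big)\Big].$$

The first-order terms cancel, so $|\mu_j(\xi)|\le8N\min\{\rho_j\|\xi\|^2,\rho_j^{-1}\}$. Summing two geometric series gives $\sum_j|\mu_j(\xi)|^2\le CN^2\|\xi\|^2$. Hence, for $\bar Y$,

$$\int\sum_j\|E_j(y,h)\|^2\,dy\le CN^2\int\|D\bar Y\|_F^2. \tag{6}$$

Now subdivide $Q$ repeatedly, halving one coordinate at a time in cyclic order. Let $P$ be any box so obtained, including $Q$, and let $s$ be its shortest side. All its sides lie in $[s,2s]$. We split $\Omega_h$ on $P$ into three sums.

– The finitely many terms with $\rho_j>s$ have total oscillation at most $\sum CN^2\sqrt N\,s/\rho_j\le CN^{5/2}$. For $P=Q$ there are no such terms.

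– There are at most $1+\log_2N$ terms with $s/N<\rho_j\le s$, and each is at most $36N^2$.

– The terms with $\rho_j\le s/N$ involve only values of $Y$ on $P':=P+[-3s/N,3s/N]^N$.

To handle the last sum, take an $(N/s)$-Lipschitz function $\chi$ with values in $[0,1]$, equal to 1 on $P'$ and vanishing outside $P'':=P+[-4s/N,4s/N]^N$. Fix $c\in P$ and put $\bar Y:=\chi\,(Y-Y(c))$. Then $\|D\bar Y\|_F\le CN^{3/2}$ and $|P''|\le e^8|P|$. By (6), the last sum has mean at most $CN^5$ on $P$.

Consequently, for some $M\le CN^5$,

$$\operatorname{avg}_Q\Omega_h\le M,\qquad\operatorname{avg}_P|\Omega_h-\operatorname{avg}_P\Omega_h|\le M\quad\text{for all }P.$$

Select the maximal boxes on which the mean of $|\Omega_h-\operatorname{avg}_Q\Omega_h|$ exceeds $2M$. They cover at most half of $Q$. On each of them that mean is at most $4M$, because its parent has twice its volume. Outside them, $|\Omega_h-\operatorname{avg}_Q\Omega_h|\le2M$ almost everywhere. Repeating the selection inside each selected box gives

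$$|\{y\in Q:\ \Omega_h(y)>M+4Mq\}|\le2^{-q}|Q|,\qquad q=1,2,\dots$$

The result follows by integration. □

Let $H:=[-1-1/N,\,1+1/N]^N$. The quantities used by the algorithm are

$$\omega_j(y)^2:=\sum_{l=0}^N\operatorname*{avg}_{h\in H+e_l}\|E_j(y,h)\|^2+\|A_{j+1}(y)-A_j(y)\|_F^2,\qquad\Omega(y):=\sum_{j\ge0}\omega_j(y)^2. \tag{7}$$

**Corollary 2.3** *For $Q$ as in Lemma 2.2, $\operatorname{avg}_Q\exp(\Omega/(6C_0N^6))\le2$. In particular, $\Omega$ is finite almost everywhere.*

**Proof.** We have $(A_{j+1}(y)-A_j(y))e_l=2E_j(y,e_l/2)$. Thus $\Omega$ is the integral of $\Omega_h$ against a measure on $[-3,3]^N$ of mass $5N+1\le6N$. Apply Jensen's inequality and Lemma 2.2. □

### 2.3 Typical right-hand sides

When (1) has a unique solution $x_b$, we put $y_b:=x_b+b$. From now on, $A_j$, $E_j(h)$, $\omega_j$ and $\Omega$ denote the values at $y_b$, unless another point is displayed. Thus

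$$F(x_b+\rho_jh)=\rho_j\big(A_jh+E_j(h)\big). \tag{8}$$

The notation $\|A^{-1}\|\le\kappa$ includes the assertion that $A$ is invertible.

**Proposition 2.4** *For almost every $b\in R(T)$, problem (1) has a unique solution and $\Omega<\infty$. Moreover, there is $\kappa\ge1$ such that, for all large $j$, we have $\|A_j^{-1}\|\le\kappa$ and*

$$\|x-x_b\|\le\kappa\|F(x)\|\quad\text{whenever }\|F(x)\|\le\rho_j. \tag{9}$$

**Proof.** The points $y$ where $Y$ is not differentiable or $\Omega(y)=\infty$ form a null set. Its image under the Lipschitz map $Y$ is null. By the area formula, the image of the set where $DY$ is singular is null too. Take $b\in R(T)=Y(\mathbb R^N)$ outside these two images. Choose $y_b$ with $Y(y_b)=b$, and let $x_b:=y_b-b$.

Fix $\kappa>\|DY(y_b)^{-1}\|\ge1$. Since $A_j\to DY(y_b)$, we have $\|A_j^{-1}\|\le\kappa$ for large $j$. By differentiability, $\|F(x)\|\ge\|x-x_b\|/\kappa$ on some ball $B(x_b,r)$.

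If $x$ is outside that ball, let $u:=(x-x_b)/\|x-x_b\|$ and $x':=x_b+ru$. Monotonicity and (5) give

$$\|F(x)\|\ge\langle F(x),u\rangle\ge\langle F(x'),u\rangle\ge\|F(x')\|^2/r\ge r/\kappa^2.$$

This proves uniqueness, and it proves (9) once $\rho_j<r/\kappa^2$. □

For a quantitative version we use the following perturbation model, in the spirit of smoothed analysis [ST04].

**(P)** *There are $\bar b,x^0\in\mathbb R^N$ and $R\ge\sigma>0$ such that $\emptyset\ne T^{-1}(v)\subset B(x^0,R)$ for all $v\in B(\bar b,2\sigma)$. The vector $b$ is uniform in $B(\bar b,\sigma)$, and $\rho_0=\sigma$.*

The condition on $T$ holds, for instance, whenever $D(T)\subset B(x^0,R)$.

**Proposition 2.5** *Assume (P), let $\delta\in(0,1)$, and put $\Pi:=(2NR/(\sigma\delta))^{C}$ with $C$ sufficiently large. There is $\kappa\in[1,\Pi]$ such that the following hold with probability at least $1-\delta$:*

*(i) (9) holds for every $j\ge0$;*

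*(ii) $\Omega\le\Pi$;*

*(iii) $\|A_j^{-1}\|\le\kappa$ for all but at most $\Pi$ indices $j$.*

**Proof.** After translations we may assume $\bar b=x^0=0$. By Proposition 2.4, $x_b$ is almost surely unique.

To prove (i), we use the inequality of Stein and Strömberg [SS83]. If $\mathcal M\nu$ is the centered maximal function of a finite measure $\nu$ over Euclidean balls, then

$$|\{\mathcal M\nu>a\}|\le CN\nu(\mathbb R^N)/a.$$

(The case of measures follows from that of functions by mollification.)

Let $\lambda:=\sigma/(NR)$ and $\Gamma:=(I+\lambda T^{-1})^{-1}$. This map is 1-Lipschitz, and $\Gamma^{-1}(v)=v+\lambda T^{-1}(v)$. Define

$$\nu(A):=\big|\Gamma^{-1}\big(A\cap B(0,(1+1/N)\sigma)\big)\big|.$$

By (P), $\nu(\mathbb R^N)\le|B(0,(1+2/N)\sigma)|\le e^2|B(0,\sigma)|$.

Suppose that some $(x,v)\in G(T)$ satisfies

$$0<r:=\|v-b\|\le\frac{\sigma}{2N^2},\qquad\|x-x_b\|\ge tr. \tag{10}$$

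The set $Z:=\Gamma^{-1}([b,v])$ is compact, and $\Gamma$ maps it onto the segment $[b,v]$ with convex fibres. Hence $Z$ is connected. It contains $b+\lambda x_b$ and $v+\lambda x$, whose distance is at least $\lambda tr$ by monotonicity. So $Z$ contains more than $\lambda t/(2N)$ points at mutual distances at least $2Nr$.

The open balls of radius $Nr$ around these points are disjoint. Their images under $\Gamma$ lie in $B(b,(N+1)r)\subset B(0,(1+1/N)\sigma)$. Since $(N/(N+1))^N\ge1/e$, we get $\mathcal M\nu(b)>\lambda t/(2eN)$. Therefore (10) occurs with probability at most $CN^3R/(\sigma t)$.

If instead $\sigma/(2N^2)<\|v-b\|\le\sigma$, then $\|x-x_b\|\le2R\le4N^2(R/\sigma)\|v-b\|$. Take $t:=CN^3R/(\sigma\delta)$ with $C$ large. With probability at least $1-\delta/2$,

$$\|x-x_b\|\le t\|v-b\|\quad\text{for all }(x,v)\in G(T)\text{ with }\|v-b\|\le\sigma.$$

Applying this to the pair $(x-F(x),\,b+F(x))\in G(T)$ gives

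$$\|x-x_b\|\le(1+t)\|F(x)\|\quad\text{whenever }\|F(x)\|\le\sigma. \tag{11}$$

We set $\kappa:=8(1+t)$, and (i) follows.

For (ii), note that $y_b$ lies in $Q:=[-2R,2R]^N$. Since $Y(y_b)=b$ and $Y$ is 1-Lipschitz, every Borel set $A\subset Q$ satisfies

$$\mathbb P(y_b\in A)\le\frac{|Y(A)|}{|B(0,\sigma)|}\le\Big(\frac{2\sqrt NR}{\sigma}\Big)^N\frac{|A|}{|Q|}. \tag{12}$$

Let $\mathcal U$ be a $1/(\kappa\sqrt N)$-net of the unit sphere with at most $(3\kappa\sqrt N)^N$ points. Combine (12) with Lemma 2.2, Corollary 2.3 and Markov's inequality. A union bound shows that, with probability at least $1-\delta/2$,

$$\Omega\le\Theta\quad\text{and}\quad\Omega_u(y_b)\le\Theta\ \text{ for all }u\in\mathcal U,\qquad\text{where }\ \Theta:=CN^7\ln\frac{2N\kappa R}{\sigma\delta}. \tag{13}$$

The exponential tails have absorbed both the factor in (12) and the size of the net. This proves (ii).

For (iii), assume (11) and (13), and put $W:=\lceil\kappa^2\Theta\rceil$. Suppose that $\|A_j^{-1}\|\le\kappa$ fails. Since $\|A_j\|\le\sqrt N$, some $u\in\mathcal U$ has $\|A_ju\|\le2/\kappa$. By (8) and (11),

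$$\|A_lu+E_l(u)\|\ge8/\kappa\quad\text{for all }l\ge0.$$

If $\sum_{l=j}^{j+W-1}\omega_l\le2/\kappa$, then $\|A_lu\|\le4/\kappa$ for $j\le l<j+W$. This would give $\Omega_u(y_b)\ge16W/\kappa^2>\Theta$, contrary to (13). So the sum exceeds $2/\kappa$, and by Cauchy–Schwarz

$$\sum_{l=j}^{j+W-1}\omega_l^2\ge\frac4{\kappa^2W}.$$

Each $l$ occurs in at most $W$ of these sums. There are therefore at most $\kappa^2W^2\Theta/4$ such indices $j$. □

## 3 An optimal algorithmic pattern

### 3.1 The algorithm

The algorithm keeps a point $x$ and a *level* $j$ such that $\|F(x)\|\le\rho_j$. It computes one finite-difference matrix and reuses it for a run of chord iterations. Each iteration is meant to gain $m$ binary digits. A final test checks whether the run succeeded. If it did not, the run is discarded and proximal iterations gain one digit.

Given $p\in[2,3]$, let $m(j)$ be the largest integer $m\ge1$ with

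$$2^{pm}m^9\le j, \tag{14}$$

and let $m(j):=1$ if there is none. Then $m(j)$ is nondecreasing, $m(j)\le j$, and $m(j)\sim(\log_2j)/p$.

The safeguard is the following subroutine.

PROX$(z,\rho)$: For $i=0,1,\dots$, evaluate $F$ at $z$ with tolerance $2^{-i}\rho/8$. If $\|\tilde F(z)\|\le3\rho/8$, return $z$. Otherwise set $z:=z-\tilde F(z)$ and continue.

All random vectors below are independent and uniform in $[-1,1]^N$.

**Shifted Chord Scheme (SCS):**

Choose $\rho_0>0$, $p\in[2,3]$ and $x^0\in\mathbb R^N$.

INITIALIZATION: Set $x:=\text{PROX}(x^0,\rho_0)$ and $j:=1$.

J-STEP:

Step 0 **(radii and tolerances)**

(0.a) Set $m:=m(j)$ and $n:=Nm+1$.

(0.b) For $0\le i\le n$, set $r_i:=\rho_{j+(i-1)m}$ and $\eta_i:=4^{-m}r_i/(40N)$.

Step 1 **(finite differences)**

(1.a) Draw $U$ and set $z:=x+r_0U$.

(1.b) Evaluate $F$ at $z+r_0e_l$, for $0\le l\le N$, with tolerance $\eta_0$.

(1.c) Let $B$ have columns $(\tilde F(z+r_0e_l)-\tilde F(z))/r_0$, $1\le l\le N$. If $B$ is singular, go to Step 4.

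Step 2 **(chord iterations)**

(2.a) Set $w^0:=x$.

(2.b) For $i=0,\dots,n-1$: draw $U^i$, set $z^i:=w^i+r_iU^i$, evaluate $F$ at $z^i$ with tolerance $\eta_i$, and set $w^{i+1}:=z^i-B^{-1}\tilde F(z^i)$.

Step 3 **(long step)**

(3.a) Evaluate $F$ at $w^n$ with tolerance $r_n/4$.

(3.b) If $\|\tilde F(w^n)\|\le3r_n/4$, set $x:=w^n$ and $j:=j+Nm^2$, and LOOP to J-STEP.

Step 4 **(short step)**

(4.a) Set $x:=\text{PROX}(x,\rho_j)$ and $j:=j+1$, and LOOP to J-STEP. □

We write $x^k$ for the value of $x$ after $k$ evaluations, with $x^k=x^0$ until the initialization ends. *Every* evaluation is counted, including those in Step 1, in PROX and in discarded runs.

The random shifts are present because (7) controls the remainders on average over $h$. After a shift, the evaluation point has a bounded density, so an average is enough. The scheme does not need to know $\kappa$ or $\Omega$.

Reusing one Jacobian for several steps is an old device [Sha67]. The closest convergence results that we know are the following.

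– Variable metric proximal methods [BGLS95], [BQ99], [BQ00] and their fixed-point counterparts [TP19] also combine a global safeguard with Newton-like steps. Their superlinear convergence results assume regularity at the solution.

– Rates of the form $(C/k)^{k/2}$, with $C$ depending on the problem, are known for quasi-Newton methods [RN22], [JM24]. They assume strong monotonicity and a Lipschitz-type condition on the Hessian or Jacobian. Here the Jacobian of $F$ may be nowhere continuous.

– Generic linear perturbations yield strong regularity properties for semialgebraic problems [DIL16]. We assume no such structure.

– The smoothed analysis in [AS24] gives linear rates for first-order methods on matrix games with perturbed payoffs. The average-case analyses of scalar root finding in [GNP89] and [NRW95] draw the function itself at random. Here the operator is arbitrary and only $b$ varies.

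### 3.2 Convergence analysis

Throughout this subsection, (1) has a unique solution $x_b$. In the three lemmas $b$ is fixed, and probabilities refer to the random choices of (SCS).

**Lemma 3.1** *PROX$(z,\rho)$ returns a point with $\|F\|\le\rho/2$ after at most $1+4(2\|z-x_b\|/\rho+1)^2$ evaluations. Consequently, $\|F(x)\|\le\rho_j$ at the start of every J-STEP.*

**Proof.** The stopping test and the tolerance give the bound on the returned point. Let $z_i$ be the successive points, and put $d_i:=\|z_i-x_b\|$ and $a_i:=2^{-i}\rho/8$. If the subroutine does not stop at $z_i$, then $\|F(z_i)\|>\rho/4$, and (5) gives

$$d_{i+1}\le\sqrt{d_i^2-\|F(z_i)\|^2}+a_i.$$

Since $\sum a_i=\rho/4$, we have $d_i\le d_0+\rho/4$. Squaring and summing over the non-stopping indices yields $\sum\|F(z_i)\|^2\le(d_0+\rho/2)^2$. This bounds their number.

The last assertion follows after the initialization and after a short step. After a long step it follows from (3.b), since $r_n=\rho_{j+Nm^2}$. □

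Fix $\kappa\ge1$. We call a level $j$ *regular* if

$$\text{(9) holds},\qquad2^{m(j)}\ge\kappa N,\qquad\|A_{j-m(j)}^{-1}\|\le\kappa. \tag{15}$$

**Lemma 3.2** *Suppose that a J-STEP starts at a regular level $j$, and let $m=m(j)$. Conditionally on the past, the probability that it ends with a short step is at most*

$$C\kappa^2N^7m^34^m\,s_j,\qquad\text{where }\ s_j:=\sum_{l=j-m}^{j+Nm^2-1}\omega_l^2.$$

**Proof.** Put $A:=A_{j-m}$ and $\tau:=2^{-m}/(40\kappa N^2)$. By (15) and Lemma 3.1,

$$\|x-x_b\|\le\kappa\rho_j\le r_0/N,\qquad\eta_i\le\tau r_i.$$

The *sample points* are the points $z+r_0e_l$, which have radius $r_0$, and the points $z^i$, which have radius $r_i$. There are at most $2n$ of them. The *defect* of a sample point $z'$ of radius $r$ is

$$\|F(z')-A(z'-x_b)\|/r.$$

We first show that the step is long if every defect is at most $\tau$. If this holds in Step 1, each column of $B-A$ has norm at most $4\tau$. Hence

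$$\|B-A\|\le4\sqrt N\tau\le\frac1{2\kappa},\qquad\|B^{-1}\|\le2\kappa.$$

Suppose that $\|w^i-x_b\|\le r_i/N$, which is true for $i=0$. Then $\|z^i-x_b\|\le2\sqrt Nr_i$, and

$$w^{i+1}-x_b=B^{-1}\Big[(B-A)(z^i-x_b)-\big(\tilde F(z^i)-A(z^i-x_b)\big)\Big].$$

If the defect of $z^i$ is at most $\tau$, we obtain

$$\|w^{i+1}-x_b\|\le2\kappa(8N\tau+2\tau)r_i\le20\kappa N\tau r_i=\frac{r_{i+1}}{2N}. \tag{16}$$

By induction $\|F(w^n)\|\le\|w^n-x_b\|\le r_n/2$, so the test in (3.b) is passed.

It remains to bound the probability that some defect exceeds $\tau$. In Step 1, the vector $h:=(z+r_0e_l-x_b)/r_0$ is uniform in a cube of side 2 contained in $H+e_l$. Its density is at most $(1+1/N)^N\le e$ times the uniform density on $H+e_l$. By (7) and (8), the mean squared defect is at most $e\,s_j$.

In Step 2, condition on everything that precedes the drawing of $U^i$, and suppose that all earlier defects are at most $\tau$. By (16), $\|w^i-x_b\|\le r_i/N$. Thus $h:=(z^i-x_b)/r_i$ is uniform in a cube of side 2 contained in $H$. With $l:=j+(i-1)m$, the defect is at most

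$$\|E_l(h)\|+2\sqrt N\,\|A_l-A\|.$$

The sum $s_j$ has $nm$ terms, so $\|A_l-A\|^2\le nm\,s_j$ by Cauchy–Schwarz. The conditional mean squared defect is therefore at most

$$2e\,s_j+8Nnm\,s_j\le14Nnm\,s_j.$$

Apply Markov's inequality, and sum over the possible positions of the first defect exceeding $\tau$. The total probability is at most $28Nn^2m\,s_j/\tau^2$. Since $n\le2Nm$, the result follows. □

We can now count evaluations. The cost of a long or short step means the number of evaluations in its whole J-STEP.

**Lemma 3.3** *Let $J\ge2$ be an integer.*

*(i) The long steps starting at levels below $J$ have total cost at most*

$$(p+o(1))\,J/\log_2J+10Nm(J),$$

*where $o(1)$ depends only on $p$ and $J$, and tends to zero as $J\to\infty$.*

*(ii) A short step at a level $j$ satisfying (9) costs at most $42\kappa^2Nm(j)$.*

*(iii) The number $Z_J$ of short steps at regular levels below $J$ satisfies*

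$$\mathbb EZ_J\le C\kappa^2N^8\,m(J)^4\,4^{m(J)}\,\Omega.$$

**Proof.** A long step costs $Nm+N+3\le5Nm$ evaluations and advances $Nm^2$ levels. Its cost per level is at most $1/m+4/m^2\le5$. Take $1\le J'\le J$, and separate the long steps starting below $J'$ from those starting in $[J',J)$. Counting the last step of each group separately, the total cost is at most

$$5J'+J\Big(\frac1{m(J')}+\frac4{m(J')^2}\Big)+10Nm(J).$$

The choice $J':=\lceil J/(\log_2J)^2\rceil$ gives (i).

For (ii), we have $\|x-x_b\|\le\kappa\rho_j$. By Lemma 3.1, the cost is at most $5Nm+1+4(2\kappa+1)^2\le42\kappa^2Nm$.

For (iii), each level is visited at most once. Each index $l$ occurs in at most $2Nm(J)^2$ of the sums $s_j$ with $j<J$. Now sum the bounds of Lemma 3.2. □

Let $K(\alpha)$ be the least $k$ such that $\|x^{k'}-x_b\|\le\alpha$ for all $k'\ge k$. We come to the main convergence result.

**Theorem 3.4** *Let $T$ be any maximal monotone operator on $\mathbb R^N$, and run (SCS) with $p=2$ and any fixed $\rho_0$. For almost every $b\in R(T)$, problem (1) has a unique solution and, from any starting point, almost surely*

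$$K(\alpha)\le(2+o(1))\frac{\ln(1/\alpha)}{\ln\ln(1/\alpha)}\quad\text{as }\alpha\downarrow0.$$

*In particular, $\|x^k-x_b\|\le k^{-(1/2-o(1))k}$.*

**Proof.** Take $b$ and $\kappa$ as in Proposition 2.4. Only finitely many levels are irregular. By Lemma 3.1, the initialization and the short steps at these levels have finite total cost.

Let $X_J$ be the cost of the short steps at regular levels below $J$. By Lemma 3.3(ii), (iii) and (14),

$$\mathbb EX_J=O\big(m(J)^54^{m(J)}\big)=O\big(J/m(J)^4\big).$$

For $J=2^q$, Markov's inequality gives $\mathbb P(X_J>J/q^2)=O(q^{-2})$. By the Borel–Cantelli lemma and the monotonicity of $X_J$, almost surely $X_J=O(J/\log^2J)$.

Together with Lemma 3.3(i), this shows that a level at least $J$ is reached within $(2+o(1))J/\log_2J$ evaluations. If $J$ is large, all later iterates satisfy $\|x-x_b\|\le\kappa\rho_J$. Taking $J:=\lceil\log_2(\kappa\rho_0/\alpha)\rceil$ proves the bound on $K(\alpha)$.

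Finally, for fixed $a\in(0,1/2)$, that bound gives $K(k^{-ak})\le(2a+o(1))k\le k$ for large $k$. □

The $o(1)$ term above depends on the problem. Under (P), an arbitrarily small loss in the leading constant makes the estimate uniform.

**Theorem 3.5** *For each $\gamma\in(0,1)$ there is a constant $c$, depending only on $\gamma$, with the following property. Assume (P), let $\delta\in(0,1)$, and run (SCS) from $x^0$ with $p=2+\gamma/2$. With probability at least $1-\delta$ over $b$ and the random choices,*

$$K(\sigma e^{-L})\le(2+\gamma)\frac L{\ln L}+\Big(\frac{2NR}{\sigma\delta}\Big)^{c}\qquad\text{for all }L\ge3.$$

**Proof.** Put $\Lambda:=2NR/(\sigma\delta)\ge2$. Apply Proposition 2.5 with $\delta/2$, and fix $b$ in the resulting event. Then $\kappa$, $\Omega$ and the number of exceptional indices in part (iii) of that proposition are at most $\Lambda^C$.

We check the three conditions in (15). The first holds at every level. By (14), the second holds for $j\ge(2\kappa N)^{12}$. The third fails at no more than $\Lambda^Cm(J)$ levels below $J$, since each index equals $j-m(j)$ for at most $m(J)$ such levels. By Lemma 3.3(ii), short steps at irregular levels below $J$ cost at most $\Lambda^C\log_2^2(2J)$ in total. By Lemma 3.1, the initialization costs at most $\Lambda^C$.

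For the regular levels, Markov's inequality and a union bound show that, with probability at least $1-\delta/2$,

$$Z_{2^q}\le(4q^2/\delta)\,\mathbb EZ_{2^q}\quad\text{for all }q\ge1.$$

Since $p\le3$, (14) implies $m(j)^54^{m(j)}\le4j^{2/p}$. Given $J$, choose $q$ with $J\le2^q<2J$ and use Lemma 3.3. It follows that a level at least $J$ is reached within

$$(p+o(1))\frac J{\log_2J}+\Lambda^CJ^{2/p}\log_2^2(2J) \tag{17}$$

evaluations, where $o(1)$ depends only on $p$ and $J$.

Accuracy $\sigma e^{-L}$ is guaranteed from level $J:=\lceil L/\ln2+\log_2\kappa\rceil$ on. We have $2/p<1$ and $p<2+\gamma$. So there is $c'=c'(\gamma)\ge2$ such that (17) is at most $(2+\gamma)L/\ln L$ whenever $L\ge\Lambda^{c'}$. For smaller $L$, the monotonicity of $K$ gives $K(\sigma e^{-L})\le3\Lambda^{c'}$. Take $c:=c'+2$. □

Several familiar oracles are fixed-step resolvents in disguise.

**Corollary 3.6** *Each of the following finite-dimensional problems admits a randomized method whose error after $k$ calls is almost surely at most $k^{-(1/2-o(1))k}$, for almost every $b$ for which the problem is solvable.*

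*(i) Solve $y=\Phi(y)+b$, where $\Phi\colon\mathbb R^N\to\mathbb R^N$ is nonexpansive. A call evaluates $\Phi$.*

*(ii) Minimize $f-\langle b,\cdot\rangle$, where $f$ is convex and $\nabla f$ has a known Lipschitz constant $\ell>0$. A call evaluates $\nabla f$.*

*(iii) Find a saddle point of $f(x)+\langle Ax,u\rangle-g(u)-\langle b_1,x\rangle+\langle b_2,u\rangle$, where $A$ is known and $f,g$ are closed, proper and convex. A call evaluates one proximal map of $f$ and one of $g$, with a fixed stepsize $s>0$ such that $s\|A\|<1$.*

**Proof.** The maps $(I-\Phi)/2$ and $\nabla f/\ell$ are firmly nonexpansive [BC17]. So (i) and (ii) are equations $Y(y)=b'$, with $b'$ a fixed multiple of $b$, and their solution is $x_{b'}+b'$.

For (iii), following [HY12], let

$$T(x,u):=\big(\partial f(x)+A^\top u,\ \partial g(u)-Ax\big),\qquad M:=\begin{pmatrix}I/s&-A^\top\\-A&I/s\end{pmatrix}\succ0.$$

The operator $M+T$ is block triangular, so one call evaluates its inverse. Apply Theorem 3.4 to $M^{-1/2}TM^{-1/2}$. □

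### 3.3 Optimality of the rate

For the lower bound we allow a stronger oracle. Let $T=\nabla f$, with $f$ convex and differentiable. A *query* is a pair $(y,\lambda)$ with $\lambda\in[0,1]$. The answer consists of

– the unique $(x,v)\in G(T)$ with $x+\lambda v=y$,

– the value $f(x)$, and

– the derivative of $T$ at $x$, if it exists.

The case $\lambda=1$ is our resolvent, and $\lambda=0$ is the gradient oracle. Any other fixed bound on the stepsizes reduces to this one by rescaling.

A *method* knows $b$ and may use randomness. In each round it makes at most $q$ queries, where $q$ is fixed. After round $k$ it outputs a point $x^k$. All its choices are measurable functions of $b$, the random seed and the previous answers.

**Theorem 3.7** *For every $N\ge1$ and every method, there is a $\frac23$-strongly convex function $f$ on $\mathbb R^N$, with 2-Lipschitz gradient, such that for almost every $b\in\mathbb R^N$, almost surely*

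$$\|x^k-x_b\|\ge k^{-(1/2+o(1))k}.$$

**Proof.** It suffices to treat $N=1$. In higher dimension, add $\frac12\sum_{l\ge2}x_l^2$ to $f$ and apply the argument to first coordinates. We construct $S=T^{-1}$ at random.

*Construction.* For $n\ge0$ let

$$\beta_n:=\frac1{\sqrt{n+3}\,\ln(n+3)},\qquad M_n:=4\big\lceil\sqrt{n+3}\,\ln^2(n+3)\big\rceil,\qquad\ell_0:=1,\quad\ell_{n+1}:=\frac{\ell_n}{M_n}.$$

Then $\beta_n<0.53$, and

$$\sum_n\beta_n^2<\infty,\qquad M_n\beta_n\ge4\ln(n+3),\qquad\ln(1/\ell_n)=(\tfrac12+o(1))\,n\ln n. \tag{18}$$

The *cells of generation $n$* are the intervals $[i\ell_n,(i+1)\ell_n]$, $i\in\mathbb Z$. For a cell $I$, let $\psi_I$ be the continuous function that vanishes outside $I$ and has slopes $1,-1,-1,1$ on the four quarters of $I$. Its integral is zero. Let the variables $\xi_I$ be independent and uniform in $[-1,1]$, and put $d(s):=(s-\frac12)(\frac32-s)$.

Start with $S_0(v):=v$. Suppose that $S_n$ is affine on each cell $I$ of generation $n$, with slope $s_I\in(\frac12,\frac32)$. Summing over these cells, define

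$$S_{n+1}:=S_n+\beta_n\sum_Id(s_I)\,\xi_I\,\psi_I.$$

The new slopes $s_I\pm\beta_nd(s_I)\xi_I$ remain in $(\frac12,\frac32)$. The functions $S_n$ converge uniformly to a function $S$ whose difference quotients lie in $[\frac12,\frac32]$. It agrees with $S_n$ at the endpoints of the cells of generation $n$. Let $f$ be the conjugate of $f^*(v):=\int_0^vS$. Then $f'=S^{-1}$ has the required properties, and $x_b=S(b)$.

*Choice of $b$.* Take $b$ that is not an endpoint of any cell. Let $I_n$ be its cell of generation $n$, and put $u_n:=|\psi_{I_n}(b)|/\ell_n$. Thus $\ell_nu_n$ is the distance from $b$ to the nearest endpoint or midpoint of $I_n$. Almost every $b$ satisfies

$$u_n\ge n^{-2}\ \text{ for large }n,\qquad\limsup_n\frac{\#\{i<n:\ u_i<a\}}n\le4a\ \text{ for all rational }a>0. \tag{19}$$

Indeed, let $b$ be uniform in a cell of generation 0. Then $\mathbb P(u_n<a)\le4a$, and the Borel–Cantelli lemma gives the first property. The digits of $b$ in the bases $M_0,M_1,\dots$ are independent. The event $u_i<a$ forces digit $i$ into a set of probability at most $4a+4/M_i$. The strong law of large numbers gives the second property.

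Fix $b$ satisfying (19). From now on, probabilities refer to the $\xi_I$ and to the seed of the method.

Write $s_n:=s_{I_n}$. We have

$$s_{n+1}-\tfrac12=(s_n-\tfrac12)(1+\zeta_n),$$

where the $\zeta_n$ are martingale differences with $|\zeta_n|\le\beta_n$. By (18), both $\sum\zeta_n$ and $\sum\zeta_n^2$ converge almost surely. Hence $\prod(1+\zeta_n)$ has a positive limit. The same reasoning applies to $\frac32-s_n$, so

$$\inf_nd(s_n)>0\quad\text{almost surely}. \tag{20}$$

*A round rarely passes more than one generation.* Add the query $(x^{k-1},0)$ to each round $k\ge2$, and let the method ignore its answer. Say that a query $(y,\lambda)$ *hits* $I_n$ if its answer has $v\in I_n$. Equivalently, $y\in(S+\lambda\,\mathrm{id})(I_n)$. Let $t_n\le\infty$ be the first round in which a query hits $I_n$. The sequence $t_n$ is nondecreasing.

Let $\mathcal F_n$ be generated by the seed and by all $\xi_I$ with $I\not\subset I_n$. Outside the interior of $I_n$, the function $S$ is determined by $\mathcal F_n$. So is $f^*$, because each $\psi_I$ has integral zero. Thus $\mathcal F_n$ determines whether a given query hits $I_n$. If the query does not hit, $\mathcal F_n$ also determines the whole answer, including $f(x)=xv-f^*(v)$. By induction over the rounds, $t_n$ and the queries of round $t_n$ are $\mathcal F_n$-measurable.

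Consider the event $\mathcal E_n:=\{t_{n+1}=t_n<\infty\}\in\mathcal F_{n+1}$. On $\mathcal E_n$, one of the at most $q+1$ queries $(y,\lambda)$ of round $t_n$ hits $I_{n+1}$. The interval $(S+\lambda\,\mathrm{id})(I_{n+1})$ has length at most $\frac52\ell_{n+1}$ and contains $S_{n+1}(b)+\lambda b$. Therefore

$$|y-\lambda b-S_{n+1}(b)|\le\tfrac52\ell_{n+1}.$$

Given $\mathcal F_n$, the variable $S_{n+1}(b)$ is uniform in an interval of length $2\beta_nd(s_n)\ell_nu_n$. With (18), this yields

$$\mathbb P(\mathcal E_n\mid\mathcal F_n)\le\frac{q+1}{d(s_n)\,u_n\ln(n+3)}.$$

By (19) and (20), the Cesàro means of these conditional probabilities tend to zero almost surely. The strong law for bounded martingale differences then shows that only $o(n)$ of the events $\mathcal E_0,\dots,\mathcal E_{n-1}$ occur. Hence

$$t_n\ge(1-o(1))\,n\quad\text{almost surely}.$$

*Conclusion.* For large $k$ we can choose $n=(1+o(1))k$ with $t_n>k+1$. The query $(x^k,0)$ then misses $I_n$, which means that $x^k\notin S(I_n)$. By (18) and (19),

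$$|x^k-S(b)|\ge\tfrac12\ell_nu_n\ge\frac{\ell_n}{2n^2}=k^{-(1/2+o(1))k}.$$

This holds almost surely for almost every $b$. By Fubini's theorem, almost every realization of $f$ has the asserted property. □

## 4 Concluding remarks

Theorems 3.4 and 3.7 determine, including its leading constant, the number of bounded-step resolvent evaluations needed to solve finite-dimensional monotone inclusions for almost every right-hand side. The same constant is optimal in parts (i) and (ii) of Corollary 3.6, since their oracles are covered by Theorem 3.7. Under (P), Theorem 3.5 shows that the cost of reaching this regime is an additive polynomial term.

The count concerns resolvent evaluations. When $D(T)=\mathbb R^N$, Proposition 2.1 makes (SCS) implementable with an oracle returning one element of $T(x)$, but we claim no superlinear rate in the number of those inner calls. None holds for all operators. For $T=\partial|\cdot-a|$ and $|b|<1$, such a call only compares the query with the unknown solution $a$.

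The polynomial in Theorem 3.5 has a large degree, which grows as $\gamma\downarrow0$, and we have not tried to reduce it. We also do not know whether a deterministic method attains (4), or whether rank-one secant updates can replace the finite differences of Step 1 at the same rate.
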